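# Conversational Bandits with Hidden Features: The Trade-off between Questions and Regret for Large Catalogs

Claude

*Autonomous unpublished manuscript*

## Abstract

A conversational bandit occasionally asks its users questions in order to learn faster. We determine how much regret these questions can save when item features are hidden. There are $U$ users, $N$ arms, a reward matrix of rank at most $l$, Gaussian noise, $T$ rounds, and $\rho\le1$ questions per round. The candidate sets may depend on past recommendations, as under a frequency cap, but not directly on the feedback. For $N\ge U^2$ and $T\ge U^2N$, we prove that the minimax regret is

$$\sqrt{NT}\cdot\min\left\{\rho^{-1/2},\ (U/\rho)^{1/6},\ U^{1/2}\right\}$$

up to a factor $U^{o(1)}\mathrm{poly}(l,\log T)$. No incoherence, conditioning or gap assumption is needed. A vanishing rate of conversation therefore gives a polynomial speed-up. In the middle regime, combining answers with rewards is polynomially better than using either alone. Our algorithm asks only about single arms, and takes exponential time in the middle regime. The lower bound holds at rank one, for arbitrary key-terms and any timing of the questions.

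## 1 Introduction

Zhang, Xie, Li and Lui [1] proposed that a bandit recommender should sometimes ask about a *key-term*, a weighted group of arms. Their aim was faster learning. They analyzed the case of observed features, as has the later theory [4, 5, 6].

They also added conversation to the hidden-feature model of Wang, Wu and Wang [2], in which the vectors of both users and arms must be learned. For this extension they gave experiments but no theorem. It leaves a basic question open: how much regret does a given frequency of conversation save?

We answer this question for large catalogs and long horizons ($N\ge U^2$, $T\ge U^2N$). We assume Gaussian noise and candidate sets that react to past recommendations but do not see the feedback. Up to a factor $U^{o(1)}\mathrm{poly}(l,\log T)$, there are three regimes.

| Questions per round | Minimax regret |
|---|---|
| $U^{-1/2}\le\rho\le1$ | $\rho^{-1/2}\sqrt{NT}$ |
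| $U^{-2}\le\rho\le U^{-1/2}$ | $(U/\rho)^{1/6}\sqrt{NT}$ |
| $0\le\rho\le U^{-2}$ | $U^{1/2}\sqrt{NT}$ |

The middle regime is the main finding. Take $\rho=1/U$. An agent that ignores the answers has regret about $\sqrt{UNT}$, by the last row. An agent that ignores the rewards does no better, since it may have to find one good arm among $N$ from only $T/U$ answers. An agent that uses both achieves about $U^{1/3}\sqrt{NT}$.

To see why, suppose the agent describes each user by her opinion of a few reference articles. This description may be inadequate for some other articles. If there are many such articles, random questions will find one. If there are few, the whole set of them has a short description. The agent can then search all short descriptions for a trace in the rewards, even when no single article leaves a detectable trace. The rewards suggest what to ask, and the answers confirm it.

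The contributions are as follows.

- We design the Audit-and-Scan algorithm and prove the upper bound (Sections 3.1 and 3.2).
- We prove a lower bound with the same exponents at every conversation rate (Section 3.3).
- We show that far fewer questions suffice if given key-terms are known to cover the hidden features (Section 4).

The results are theoretical, and the constants are not practical.

## 2 Problem Formulation

### 2.1 Bandit with Hidden Features

There are $U\ge2$ users and $N\ge U$ arms. User $u$ and arm $a$ have fixed unknown vectors $\theta_u,v_a\in\mathbb R^l$ of norm at most 1. The mean reward is $\mu(u,a)=\langle\theta_u,v_a\rangle$. Observed features that do not change over time may be included in $v_a$.

Time consists of $n$ *sweeps*. In each sweep the users visit in turn, giving $T=Un$ rounds. In round $t$ the agent sees the user $u_t$ and a nonempty candidate set $\mathcal A_t$. It recommends $a_t\in\mathcal A_t$ and observes $\mu(u_t,a_t)$ plus independent $\mathcal N(0,1)$ noise. As in [1], regret is measured against the best arm currently available:

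$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\mu(u_t,a)-\mu(u_t,a_t)\Big).$$

**Candidate rule.** An unknown rule chooses $\mathcal A_t$ as a function of the hidden vectors, the past recommendations and its own randomness. It does not see rewards, questions or answers. One example is a *frequency cap*, which withdraws an arm from a user after a fixed number of showings.

### 2.2 Conversation

A key-term is a probability vector $w$ on the arms. When asked about $w$, user $u$ answers $\sum_aw_a\mu(u,a)$ plus independent $\mathcal N(0,1)$ noise. This is the feedback model of [1]. Every key-term is allowed, including a single arm outside the current candidate set.

The frequency function is $b(s)=\lfloor\rho s\rfloor$ with $0\le\rho\le1$. In sweep $s$, each user may be asked $b(s)-b(s-1)$ questions. The agent knows $U,N,l,n$ and $\rho$. The minimax regret is the infimum over agents of the supremum of $R(T)$ over hidden vectors and candidate rules.

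Define

$$\Gamma=\min\{1/\rho,\ (U/\rho)^{1/3},\ U\},\qquad h=\max\{1,\ \Gamma^2/U\}.$$

The table in Section 1 displays $\sqrt{\Gamma NT}$. We always have $1\le h\le\Gamma\le U$ and $\rho\Gamma h\le1$. If $\rho\ge U^{-2}$, then $\rho\Gamma h=1$.

## 3 Algorithm & Theoretical Analysis

Proofs are in the Appendix.

### 3.1 The Audit-and-Scan Algorithm

If $\rho\le U^{-2}$, run UCB separately for each user. For the rest of this subsection, assume $\rho>U^{-2}$, $N\ge hU$ and $n\ge UN$.

Let $k=\lceil C_0\,l\log T\rceil$ for a large absolute constant $C_0$, and let $\varepsilon=\sqrt{\Gamma N/T}$. The algorithm has one *level* for each $H\in\{1,\frac12,\frac14,\dots\}$ with $H\ge\varepsilon$. There are at most $k$ levels. They share no data, and the sweeps that allow a question are assigned to them cyclically. Level $H$ uses

$$\alpha=\varepsilon/H,\qquad \delta=\sqrt{\varepsilon H},\qquad m=\lceil\alpha n/N\rceil,\qquad \beta=\lceil k^6\alpha n\rceil .$$

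Our assumptions give $T^{-1/2}\le\delta\le H\le1$ and $\alpha n/N\ge1$. Hence

$$\alpha T=\Gamma N/\delta^2,\qquad \Gamma\le Um\delta^2\le2\Gamma. \tag{1}$$

We use two basic operations.

- To *read* an entry $(u,a)$ at accuracy $\tau\le1$, ask $u$ about $a$ a total of $\lceil k/\tau^2\rceil$ times. Average the answers and clip to $[-1,1]$.
- A *spanner* of a finite family of vectors is a subfamily that is a basis of its span and represents every member with coefficients in $[-1,1]$. By Cramer's rule, a basis of maximum volume is a spanner [12].

A level divides time into *blocks* of $\beta$ sweeps and groups consecutive blocks into *epochs*. It keeps a list $J$ of reference arms, initially empty. Everything except $J$ is discarded when an epoch ends.

In the first block of an epoch, the level reads $(u,j)$ at accuracy $\delta$ for every user $u$ and every $j\in J$. This gives a profile $z_u\in[-1,1]^J$ for each user.

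#### 3.1.1 Arm selection

In each round, the set $S=\mathcal A_t$ is handed down the levels, starting from $H=1$. A level either *plays* an arm of $S$, which ends the round, or *passes* a subset to the next level. If the last level passes, any remaining arm is played.

During the first block of an epoch, a level that receives $S$ plays any arm of $S$. In later blocks it takes the steps below for the current user $u$. Here $V_a=kI+\sum zz^\top$ and $\hat c_a=V_a^{-1}\sum zr$, where the sums run over the profiles and rewards of this epoch's learning plays of $a$.

1. **Store.** For each $a\in S$ with $(u,a)$ not yet stored and $z_u^\top V_a^{-1}z_u\le\delta^2$, store $\hat\mu(u,a)=\langle\hat c_a,z_u\rangle$, clipped to $[-1,1]$. A stored value never changes within the epoch.
2. **Learn.** If $(u,a)$ is still not stored for some $a\in S$, play such an arm. This is a *learning play*.
3. **Probe.** Otherwise, with probability $\alpha|S|/N$, play a uniformly random $a\in S$ and record the residual $y=r-\hat\mu(u,a)$. This is a *probe*. Its reward is used only in the scan below.
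4. **Pass.** Otherwise, pass the arms of $S$ whose stored value is within $2k^4H$ of the largest stored value in $S$.

Write $\Delta(u,a)=\mu(u,a)-\hat\mu(u,a)$ for a stored entry. Call arm $a$ *spanned* if

$$v_a^\top\Big(\delta^2I+\sum_{j\in J}v_jv_j^\top\Big)^{-1}v_a\le1 .$$

Lemmas 1–3 hold for all levels and epochs on one event of probability at least $1-1/T$.

**Lemma 1.** *Each arm has at most $k^2/\delta^2$ learning plays per epoch. If $a$ is spanned, there is $c$ with $\|c\|_2\le1$ and $|\mu(u,a)-\langle c,z_u\rangle|\le k\delta$ for all $u$. Moreover, every stored entry of a spanned arm has $|\Delta(u,a)|\le k^3\delta$.*

#### 3.1.2 Question selection

After the first block, the purpose of the questions is to find an unspanned arm. All questions of a block are chosen at its start.

**Audit.** Draw $\lceil kN/h\rceil$ arms. For each, draw $\lceil k^2/\alpha\rceil$ users and read those entries at accuracy $H$. All draws are uniform and independent.

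Call $c\in\mathbb R^J$ *consistent* for arm $a$ if $|\hat\mu(u,a)-\langle c,z_u\rangle|\le2k^3H$ for all entries of $a$ stored by the start of the block. A drawn arm *fails* if no consistent $c$ has $\langle c,z_u\rangle$ within $2kH$ of the read for every user drawn for it.

For the analysis, call $a$ *tame* if some consistent $c$ satisfies $|\mu(u,a)-\langle c,z_u\rangle|\le3kH$ for all but at most $\alpha U$ users. Otherwise call it *wild*.

**Lemma 2.** *A spanned arm never fails. If at least $h$ arms are wild at the start of a complete block, some arm fails in that block. At the start of each audit there is a set $O$ of at most $2k\alpha U$ users such that $|\Delta(u,a)|\le k^4H$ for every stored entry with $u\notin O$ and $a$ tame.*

**Scan.** Fix a $(1/T)$-net of the unit ball of $\mathbb R^l$ with at most $(3T)^l$ points. A *guess* $Z$ is a nonempty set of fewer than $h$ arms, together with a net point $\bar v_a$ for each. If $h=1$, there are no guesses.

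At the start of the block, do the following for each guess and each user $u$. Give each of $u$'s probes of an arm $a$ in the guess the feature vector

$$x=(\bar v_a,\hat\mu(u,a))\in\mathbb R^{l+1}.$$

Select a spanner of these probes and remove it. Do this $m$ times in all, stopping early if no nonzero vector remains.

Let $y_u$ be the vector of residuals of the selected probes. Form the matrix whose rows are their feature vectors, and let $\Pi_u$ be the orthogonal projection onto its column space. Raise an *alarm* if some guess has

$$\Xi(Z):=\sum_u\big(\|\Pi_uy_u\|_2^2-\operatorname{rank}\Pi_u\big)\ \ge\ k^8\Gamma .$$

**Check.** After an alarm, list the selected probes of one such guess. Pad the list with blanks to length $Ukm$. For each $\tau=2^ik^3\delta\le1$ with $i\ge0$, draw $\lceil\tau^2/\delta^2\rceil$ independent uniform positions. Read the nonblank ones at accuracy $\tau$. *Report* an arm if one of these reads differs from the stored value by more than $2\tau$.

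Call a round *dangerous* for the level if it reaches step 3 and some $a\in S$ has $|\Delta(u,a)|>k^4H$.

**Lemma 3.** *(a) Only unspanned arms are reported. The first alarm of an epoch leads to a report, provided its block is complete.*

*(b) Suppose that at a scan fewer than $h$ arms are wild, and that neither this scan nor an earlier one in the epoch raises an alarm. Then the epoch has so far had fewer than $k^4\alpha T$ dangerous rounds.*

If an arm fails or is reported, one such arm is added to $J$ at the end of the block, and a new epoch begins. If $|J|$ reaches $k$, or a block needs more questions than it has, the algorithm gives up and plays arbitrarily.

### 3.2 Regret Upper Bound

**Theorem 4.** *In the model of Section 2, suppose $N\ge\max\{U,\Gamma^2\}$ and $n\ge UN$. For all hidden vectors and every candidate rule, Audit-and-Scan has*

$$R(T)\le C\,(l\log T)^{12}\sqrt{\Gamma NT},$$

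*where $C$ is an absolute constant.*

If $N\ge U^2$, the condition on $N$ holds for every $\rho$. If $\rho\ge U^{-1/2}$, it reduces to $N\ge U$. In that range there is no scan and each audit is a linear program, so the algorithm runs in polynomial time.

### 3.3 Regret Lower Bound

Put $p=\max\{5,\lceil(\log_2U)^{1/3}\rceil\}$ and $\eta=2^{-6p^2}$. Then $\eta=\exp(-O((\log U)^{2/3}))=U^{-o(1)}$.

**Theorem 5.** *Let $n\ge N\ge U\ge2$. There is a candidate rule, independent of the hidden vectors, under which every agent has*

$$R(T)\ge\eta^3\sqrt{\Gamma NT/\log N}$$

*on some instance of rank one. This holds even if the agent knows the rule and may put a total of $\rho T$ questions to any users, at any times, about any key-terms. The rule uses only fixed lists of arms and a frequency cap, with one arm exempt from the cap.*

Under the hypotheses of Theorem 4, the two bounds have the same exponents. So neither broad key-terms nor early questions improve the worst-case exponents over evenly spaced questions about single arms.

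The hard instance hides a matching between groups of users and arms. A matching is *induced* if the graph has no other edge between its endpoints. An induced matching is therefore a rank-one pattern on the edges of the graph.

**Lemma 6.** *Let $1\le G\le U$ and $N'\ge G$ be integers. There is a bipartite graph with at most $G$ left vertices, at most $N'$ right vertices and edge set $\mathcal E$, together with a random induced matching $M$, such that:*

*(a) $|\mathcal E|\ge\eta GN'$, the size $|M|\ge\eta G$ is constant, and all edges are equally likely to lie in $M$.*

*(b) For each edge $e$, independent copies $M,M'$ conditioned to contain $e$ satisfy $\mathbb E\exp(\eta|M\cap M'|)\le1.01$.*

With about $h$ planted edges, we show that rewards of size $\varepsilon$ stay hidden from the recommendations while $T\varepsilon^2\lesssim N\sqrt{Uh}$. They stay hidden from the questions while $T\varepsilon^2\lesssim N/(\rho h)$. Balancing these two limits over $1\le h\le U$ gives the three regimes.

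## 4 Extension of the Algorithm

In the experiments of [1], key-term questions did better than questions about single arms. Theorems 4 and 5 show that a polynomial worst-case advantage requires further knowledge about the key-terms. The following knowledge is enough.

**Proposition 7.** *Let $\rho>0$ and $T\ge N$. Suppose the agent knows $\kappa\ge1$ and key-terms $w^1,\dots,w^K$ with the following property. Every $v_a$ is a combination of the vectors $\sum_{a'}w^j_{a'}v_{a'}$ with coefficients of Euclidean norm at most $\kappa$. Then a polynomial-time agent achieves*

$$R(T)\le\mathrm{poly}(K,\kappa,\log T)\sqrt{(N+U/\rho)T}.$$

With this knowledge, the rate $\rho=U/N$ gives regret about $\sqrt{NT}$. Without it, Theorem 5 shows that such regret requires a rate that is constant up to $U^{o(1)}$ and logarithmic factors.

## 5 Related Work

**Conversational bandits.** The closest work is the hConUCB algorithm of [1], which has no regret analysis. For observed features in dimension $d$, Wang et al. [4] improve estimation and key-term selection. Liu et al. [5] give upper and lower bounds of order $\sqrt{dT}$, up to logarithms, under their assumptions. Zou, Zeng and Zuo [6] combine rewards with comparisons in generalized linear models. These results do not cover unknown arm features.

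**Low-rank bandits.** Lee et al. [9] obtain regret $\tilde O(\sqrt{(U+N)T})$ for a constant number of user clusters. Jedra et al. [8] obtain $\tilde O((U+N)^{3/4}\sqrt T)$ for homogeneous low-rank matrices. In both works every arm is always available and there are no questions. Pal et al. [10] study frequency caps, but their benchmark is the best policy that obeys the cap. Our lower bound does not apply to that benchmark. For observed features, Jin [7] shows that adaptive candidate sets cost a polynomial factor in regret.

**Techniques.** Elimination through levels is due to Auer [11]. Lemma 1 is a standard argument for misspecified linear models [3, 19]. Growing a list of reference columns by testing sampled entries comes from adaptive matrix completion [13]. Chi-square tests and the second-moment method are classical in signal detection [18].

Dense graphs made of large induced matchings go back to Ruzsa and Szemerédi. Our base graph uses Behrend's sphere idea in the manner of Alon, Moitra and Sudakov [15]. Hiding matchings in such graphs, including recursively, is familiar from streaming lower bounds, starting with [17].

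To our knowledge, the trade-off with conversation is new. So is the use of audits to make the remaining errors describable by a short guess.

## 6 Conclusion

For large catalogs, long horizons, Gaussian noise and candidate rules that do not see the feedback, we determined the exponents of the minimax regret at every conversation rate $\rho\le1$. Three questions remain open:

- What is the minimax regret in the middle regime when $U\le N<\Gamma^2$? There we have no matching upper bound.
- Can the exponent $1/6$ be attained in polynomial time?
- What changes when the candidate rule sees the rewards? Our analysis of the scan depends on it not seeing them.

## 7 Appendix

We use four standard facts.

**(F1)** [3, Theorem 1 and Lemma 11]. Let $z_i\in\mathbb R^d$ be predictable with $\|z_i\|_2^2\le k$, and let $\xi_i$ be conditionally standard Gaussian. Put $V_s=kI+\sum_{i\le s}z_iz_i^\top$ and $D_s=\log(\det V_s/k^d)$. Then $\sum_{i\le s}\|z_i\|^2_{V_{i-1}^{-1}}\le2D_s$. With probability at least $1-e^{-k}$, we also have $\|\sum_{i\le s}z_i\xi_i\|^2_{V_s^{-1}}\le2k+D_s$ for all $s$.

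**(F2)** Let $X_i$ be indicators with conditional means $p_i$. With probability at least $1-2e^{-k}$, all partial sums satisfy $\frac12\sum p_i-k\le\sum X_i\le2\sum p_i+k$. This follows from Ville's inequality for the exponential supermartingales with parameters $\pm1$.

**(F3)** [14, Lemma 8.1]. Let $X$ be noncentral chi-square with $d$ degrees of freedom and mean $d+\lambda$. With probability at least $1-2e^{-x}$, we have $|X-d-\lambda|\le2\sqrt{(d+2\lambda)x}+2x$.

**(F4)** [16]. For $q\ge2$, the Ornstein–Uhlenbeck operator with correlation $(q-1)^{-1/2}$ is a contraction from Gaussian $L^2$ to Gaussian $L^q$.

In the upper bound, "with high probability" refers to a failure probability $O(e^{-k/2})$. We use at most $\mathrm{poly}(k,T)$ such events. For large $C_0$ they all hold with probability at least $1-1/T$. They include the event that every read is within its stated accuracy. Throughout, $|J|<k$ and $k$ exceeds a large absolute constant.

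**Proof of Lemma 1.** In (F1) we have $D_s\le k\log(1+T)\le k^2/2$. Each learning play contributes more than $\delta^2$ to the first sum there. So an arm has $s\le k^2/\delta^2$ learning plays.

Let $a$ be spanned. Put $A=\delta^2I+\sum_{j\in J}v_jv_j^\top$, $c_j=v_j^\top A^{-1}v_a$ and $f=\delta A^{-1}v_a$. Then

$$v_a=\sum_jc_jv_j+\delta f,\qquad \|c\|_2^2+\|f\|_2^2=v_a^\top A^{-1}v_a\le1 .$$

Hence $|\mu(u,a)-\langle c,z_u\rangle|\le(1+\sqrt{|J|})\delta\le k\delta$.

Let $e_i$ denote this discrepancy at the $i$th learning play. Since $V_a\succeq\sum z_iz_i^\top$, we have $\|\sum z_ie_i\|_{V_a^{-1}}\le\|e\|_2\le k\delta\sqrt s\le k^2$. Adding the regularization and noise terms, (F1) gives

$$\|\hat c_a-c\|_{V_a}\le\sqrt k+k+k^2 .$$

A stored value therefore has error at most $k\delta+\delta(\sqrt k+k+k^2)\le k^3\delta$. ∎

**Proof of Lemma 2.** For a spanned arm, the vector $c$ of Lemma 1 is consistent, since $k^3\delta+k\delta\le2k^3H$. It fits each read to within $H+k\delta\le2kH$. So the arm does not fail.

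If at least $h$ arms are wild, one is drawn with probability at least $1-e^{-k}$. For such an arm, consider the sets

$$B_c=\{u:|\mu(u,a)-\langle c,z_u\rangle|>3kH\}.$$

They are determined by $2U$ affine inequalities in fewer than $k$ variables. By Sauer's lemma there are at most $(2U+1)^k$ distinct sets. The drawn users meet every such set of size above $\alpha U$, except with probability $(2U+1)^ke^{-k^2}\le e^{-k}$. Every consistent $c$ has $|B_c|>\alpha U$, so it misses some read by more than $2kH$. Thus the arm fails.

Finally, choose a witness $c_a$ for each tame arm. The vectors $(\mu(u,a)-\langle c_a,z_u\rangle)_u\in\mathbb R^U$ span a space of dimension at most $l+|J|\le2k$. Take a spanner of them, and let $O$ be the union of the exceptional users of its members. Then $|O|\le2k\alpha U$. For $u\notin O$, coordinate $u$ of each of these vectors is at most $2k\cdot3kH$ in absolute value. By consistency, $|\Delta(u,a)|\le6k^2H+2k^3H\le k^4H$. ∎

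**Proof of Lemma 3.** For a guess $Z$, let $\Delta_u$ be the vector of errors $\Delta(u,a)$ over the selected probes of $u$. Put $\lambda(Z)=\sum_u\|\Pi_u\Delta_u\|_2^2$.

*Concentration.* Fix a level and an epoch. Consider a second run with the same randomness, in which this level ignores its alarms from this epoch on. In that run, the noises of this epoch's probes affect neither the agent nor the candidate rule. Conditional on the rest of the run, they are therefore independent standard Gaussians. So $\sum_u\|\Pi_uy_u\|_2^2$ is noncentral chi-square, with at most $kU$ degrees of freedom and noncentrality $\lambda(Z)$.

There are at most $(1+N(3T)^l)^h\le e^{kh}$ guesses. If any exist, then $h>1$ and $Uh=\Gamma^2$. Apply (F3) with $x=2kh$ and use $h\le\Gamma$. With high probability, every guess satisfies

$$|\Xi(Z)-\lambda(Z)|\le3k\Gamma+4\sqrt{\lambda(Z)kh}+4kh\le\tfrac12\lambda(Z)+15k\Gamma. \tag{2}$$

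The two runs agree until the first alarm of the epoch. Hence (2) holds in the real run at every scan up to and including that alarm.

*Part (a).* A reported arm has an entry with $|\Delta|>\tau\ge k^3\delta$. By Lemma 1 it is unspanned.

At the first alarm, (2) gives $\sum_u\|\Delta_u\|_2^2\ge\lambda(Z)\ge k^8\Gamma/2$. Let $\Delta$ be the error at a uniform position of the padded list, with $\Delta=0$ at blanks. Then $\mathbb E\Delta^2\ge k^7\delta^2/4$ by (1). Since $|\Delta|\le2$, splitting into the ranges $3\tau<|\Delta|\le6\tau$ gives

$$\mathbb E\Delta^2\le9k^6\delta^2+\sum_\tau36\tau^2\,\mathbb P(|\Delta|>3\tau).$$

The sum has at most $k$ terms, so some $\tau$ has $\mathbb P(|\Delta|>3\tau)\ge k\delta^2/\tau^2$. The check draws such a position with probability at least $1-e^{-k}$. It then reports the corresponding arm.

*Part (b).* In each dangerous round, *mark* the first arm of $S$ with $|\Delta|>k^4H$. The marked arm is probed with conditional probability $\alpha/N$. Let $D$ be the number of dangerous rounds so far, and let $X_u$ be the number of marked probes of user $u$. By (F2),

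$$\sum_uX_u\ge\frac{\alpha D}{2N}-k,\qquad X_u\le2m+k\le2km .$$

Suppose $D\ge k^4\alpha T$. By (1), $\alpha^2T/N=\Gamma/H^2\ge1$ and $\alpha Um\le2\Gamma/H^2$. With $O$ from Lemma 2,

$$Y:=\sum_{u\notin O}\min\{X_u,m\}\ \ge\ \frac1{2k}\Big(\frac{k^4\Gamma}{2H^2}-k\Big)-2k\alpha Um\ \ge\ \frac{k^3\Gamma}{8H^2}.$$

For $u\notin O$, every marked arm is wild at this scan, by Lemma 2. The wild arms thus form a nonempty set of size below $h$. Together with the net points nearest to their true vectors, they form a guess $Z^*$.

For a probe with feature vector $x$ under $Z^*$, put $\bar\Delta=\langle(\theta_u,-1),x\rangle$. Then $|\bar\Delta-\Delta|\le1/T$. In particular, marked probes have $|\bar\Delta|\ge k^4H/2$. For each $u\notin O$ there are two cases.

- All $X_u$ marked probes are selected.
- Some marked probe is left over. Then all $m$ spanners were extracted, and each represents this probe with coefficients in $[-1,1]$. A spanner has at most $l+1\le k$ members, so each contains a probe with $|\bar\Delta|\ge k^3H/2$.

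In both cases, at least $\min\{X_u,m\}$ selected probes have $|\bar\Delta|\ge k^3H/2$. Hence

$$\sum_u\|\bar\Delta_u\|_2^2\ge Yk^6H^2/4\ge k^9\Gamma/32 .$$

Each $\bar\Delta_u$ lies in the range of $\Pi_u$, and $\sum_u\|\bar\Delta_u-\Delta_u\|_2^2\le1$. The triangle inequality gives $\lambda(Z^*)\ge k^9\Gamma/64$. By (2), $\Xi(Z^*)\ge k^8\Gamma$. This raises an alarm, a contradiction. ∎

**Proof of Theorem 4.** If $\rho\le U^{-2}$, then $\Gamma=U$. Use UCB with bonus $\sqrt{k/s}$ for an arm shown $s$ times to the user, trying unseen arms first. With high probability, each round costs at most twice the bonus of the played arm, or 2 for an unseen arm. This holds for any candidate sets and sums to $O(U\sqrt{kNn})=O(\sqrt{kUNT})$.

Now let $\rho>U^{-2}$.

*The questions fit.* Put $Q=N/(hU)\ge1$. By (1) and $\rho\Gamma h=1$, we have $\rho\beta\ge k^6Q/\delta^2$. So a complete block gives the level at least $k^5Q/\delta^2-2$ questions per user.

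The profiles need at most $2k^2/\delta^2$ questions per user. A check needs at most $4k^2/\delta^2$ in total. An audit makes at most $4k^3N/(h\alpha)$ reads. By (F2), at most $9k^3Q/\alpha$ of them fall on any one user, at a cost of at most $18k^4Q/\delta^2$ questions. The supply covers all of these.

*There are at most $k$ epochs.* By Lemmas 2 and 3(a), every added arm is unspanned. Adding it at least doubles $\det(\delta^2I+\sum_{j\in J}v_jv_j^\top)$. Thus

$$2^{|J|}\le(1+|J|/\delta^2)^l\le(1+T^2)^l,$$

which gives $|J|<k$. So the algorithm never gives up.

*Counting rounds.* Consider an epoch with at least three blocks. Its second-to-last block is complete and did not end the epoch. By Lemmas 2 and 3(a), the hypotheses of Lemma 3(b) hold at the start of that block. So fewer than $k^4\alpha T$ dangerous rounds precede it.

The first block and the last two blocks contain at most $3U\beta\le6k^6\alpha T$ rounds. This also covers epochs with fewer than three blocks. By Lemma 1 and (1), an epoch has at most $Nk^2/\delta^2\le k^2\alpha T$ learning plays. The expected number of probes over all epochs is at most $\alpha T$.

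Therefore the expected number $P_H$ of rounds that are dangerous for level $H$, or in which it plays, is $O(k^7\alpha T)$.

*Summing the regret.* A pass in a round that is not dangerous keeps the best arm of $S$. It keeps only arms within $4k^4H$ of that arm. Charge each round to the first level that plays or for which the round is dangerous. All arms received by that level have gap at most $8k^4H$. An uncharged round has gap at most $8k^4\varepsilon$. Including the failure event,

$$R(T)\le\sum_H8k^4H\,P_H+8k^4\varepsilon T+2. \tag{3}$$

Since $H\alpha=\varepsilon$ and there are at most $k$ levels, this is $O(k^{12}\varepsilon T)$. ∎

**Proof of Lemma 6.** *Base graph.* Both sides are copies of $\{1,\dots,2^p\}^p$, which has size $s=2^{p^2}$. Squared distances take at most $8^p$ values. So some value $d$ is taken by at least $s^2/8^p$ pairs $(x,y)$. Make these pairs the edges.

Suppose two edges $(x,y)$ and $(x',y')$ satisfy $x+y=x'+y'$. The parallelogram law gives

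$$\|x-y'\|_2^2+\|x-x'\|_2^2=d .$$

So $(x,y')$ is an edge only if $x=x'$. The edges with a given sum therefore form an induced matching.

There are fewer than $2^ps$ sums. Split each class into pieces of size $r=s\,2^{-4p-1}$ and delete the leftover edges. At most $s^2\,2^{-3p-1}$ edges are deleted. What remains is a union of $\nu$ edge-disjoint induced matchings of size $r$, with $r\nu\ge s^2\,2^{-3p-1}$. In particular, $\nu\ge2r$.

*Product graph.* Let $L=\lfloor\log_sG\rfloor\le p$. Vertices are sequences of $L$ base vertices, and two are adjacent if they are adjacent in every coordinate. For $L=0$ this is a single edge. Then replace each right vertex by $\omega=\lfloor N'/s^L\rfloor$ copies.

Generate $M$ recursively. Choose one of the $\nu$ matchings uniformly for the first coordinate. For each of its edges, independently choose a matching for the second coordinate, and continue in this way. Finally, each of the $r^L$ resulting product edges independently chooses a uniform copy of its right endpoint.

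Take two distinct edges of $M$. At the first coordinate where they differ, they use distinct edges of one induced matching. So they share no endpoint, and no edge joins them. Thus $M$ is an induced matching.

Each edge lies in $M$ with probability $\nu^{-L}\omega^{-1}$. Since $s^L>G/s$ and $s^L\omega\ge N'/2$,

$$|\mathcal E|=(r\nu)^L\omega\ge2^{-5p^2-1}GN',\qquad |M|=r^L\ge2^{-6p^2}G .$$

This proves (a).

*Overlap.* Suppose two independent copies share a node of the recursion with $j$ coordinates left. Let $1+\chi_j$ be the expectation of $e^{\eta X}$, where $X$ counts their common edges below that node. Then $\chi_0=(e^\eta-1)/\omega\le2\eta$. Different base matchings share no edge, and $2r\eta\le1$. By induction,

$$\chi_{j+1}=\frac{(1+\chi_j)^r-1}{\nu}\le\frac{2r\chi_j}{\nu}\le\chi_j .$$

Conditioning on $e\in M$ fixes only the choices along the path to $e$. At most $rL$ independent subtrees branch off that path. The expectation in (b) is therefore at most $e^\eta(1+2\eta)^{rL}\le1.01$. ∎

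**Proof of Theorem 5.** First suppose $N<16/\eta$. The claimed bound is then at most $20\eta^2\sqrt T$. Offer two arms throughout, with all $\theta_u=1$ and with $(v_1,v_2)$ equal to $(\varepsilon,0)$ or $(0,\varepsilon)$, where $\varepsilon=1/(2\sqrt T)$. There are at most $2T$ observations, so the two laws have KL divergence at most $1/4$. By Pinsker's inequality, the regret is at least $\varepsilon T/4$ in one of them. This suffices.

*The instance.* Now let $N\ge16/\eta$. Apply Lemma 6 with $G=\lceil h/2\rceil\le h$ and $N'=N-1$. Right vertices are arms. Each left vertex is a group of $g=\lfloor U/G\rfloor$ users, so $U/(2G)\le g\le2U/h$. Put

$$F=\Big\lceil\frac{4n}{\eta N'}\Big\rceil\le\frac{9n}{\eta N},\qquad \varepsilon^2=\frac{\eta^3\,\Gamma N}{T\log N}.$$

A user is offered one spare arm outside the graph, and those neighbors of her group that she has been shown fewer than $F$ times. Users in no group are offered only the spare arm.

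Draw $M$ and independent uniform signs $\sigma_u$. Set $v_a=1$ for the arms matched by $M$, and $\theta_u=\varepsilon\sigma_u$ for users in matched groups. All other values are zero. Since $M$ is induced, an offered pair has nonzero mean only if it belongs to an edge of $M$.

We compare three laws. Under $\mathbb P$, the interaction is as described. Under $\mathbb P'$, all answers are pure noise. Under $\mathbb P_0$, the rewards are pure noise too.

*Rewards say little about any one edge.* Draw in advance a table of $F$ rewards for each user and each neighboring arm. Under $\mathbb P'$ and $\mathbb P_0$, the transcript is the same function of this table and of independent randomness.

Fix an edge $e$, a user $u$ in its group, and a value of $\sigma_u$. Let $\mathcal L$ be the likelihood ratio of the table against pure noise, given $e\in M$ and this sign. It is a mixture of the functions $\exp(\langle\zeta,\cdot\rangle-\|\zeta\|_2^2/2)$ over mean tables $\zeta$.

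Let $q=1+\log N$, and let $\tilde{\mathcal L}$ be the same mixture with every $\zeta$ multiplied by $\sqrt{q-1}$. The operator in (F4) maps $\tilde{\mathcal L}$ to $\mathcal L$. Put $y=(q-1)F\varepsilon^2\le9\eta^2\Gamma/U$. Since $\Gamma^2\le Uh$, we have $y\sqrt g\le13\eta^2\le\eta$. For independent copies $\zeta,\zeta'$, averaging over the signs and applying Lemma 6(b) gives

$$\|\mathcal L\|_q^2\le\|\tilde{\mathcal L}\|_2^2=\mathbb E\,e^{(q-1)\langle\zeta,\zeta'\rangle}\le e^y\,\mathbb E\,(\cosh y)^{g|M\cap M'|}\le1.02. \tag{4}$$

The last step uses $\cosh y\le e^{y^2/2}$. Since $q\ge2$, the conditional law of the transcript under $\mathbb P'$ is within total variation $\frac12\sqrt{0.02}<1/4$ of its law under $\mathbb P_0$.

*Questions rarely touch the matched arms.* This step is trivial if $\rho=0$. Otherwise, let $W_a\in[0,1]$ be the total weight that the questions place on arm $a$, divided by $\rho T$. Then $\sum_aW_a\le1$.

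Write $a(e)$ for the arm of edge $e$. Each arm has degree at most $G$. So the average of $\mathbb E_0W_{a(e)}$ over all edges is at most $G/|\mathcal E|\le2/(\eta N)$. Hölder's inequality and (4) give

$$\mathbb E'[W_{a(e)}\mid e\in M]\le2\,(\mathbb E_0W_{a(e)})^{1-1/q}.$$

By Lemma 6(a) and Jensen's inequality,

$$\mathbb E'\sum_{e\in M}W_{a(e)}\le2|M|\Big(\frac2{\eta N}\Big)^{1-1/q}\le\frac{11h}{\eta N}.$$

The squared mean of a true answer is at most $\varepsilon^2$ times the weight of the question on matched arms. Apply the chain rule to the joint law of $M$, the signs and the transcript:

$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le\frac{\varepsilon^2\rho T}{2}\cdot\frac{11h}{\eta N}\le6\eta^2\rho\Gamma h\le6\eta^2 .$$

So these joint laws are within total variation $1/8$.

*Regret.* Choose $e$ uniformly from $M$ and $u$ uniformly from its group. By Lemma 6(a), $(e,u)$ is uniform over all $g|\mathcal E|$ such pairs. Given this pair, $M$ has its law conditioned on $e\in M$. Let $\Phi$ be the event that $\sigma_u=1$ and that $a(e)$ is shown to $u$ fewer than $F$ times.

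Each user reaches the cap on at most $n/F\le\eta N'/4$ arms. So at most a quarter of the $g|\mathcal E|$ pairs reach it. The two total variation bounds now give

$$\mathbb P'(\Phi)\ge\tfrac12\big(\tfrac34-\tfrac14\big)=\tfrac14,\qquad \mathbb P(\Phi)\ge\tfrac18 .$$

On $\Phi$, the arm $a(e)$ is available in all $n$ visits of $u$. It is better by $\varepsilon$ than every other arm offered to her, and it is played at most $F-1\le0.6n$ times. There are $g|M|\ge\eta U/2$ users in matched groups. The regret averaged over instances is therefore at least

$$\frac{\eta U}2\cdot\frac18\cdot0.4\,\varepsilon n=\frac{\eta\,\varepsilon T}{40}\ge\eta^3\sqrt{\Gamma NT/\log N}.\qquad∎$$

**Proof of Proposition 7.** List each key-term $\lceil\kappa^2\rceil$ times and split its coefficient evenly among the copies. The coefficient vectors then have norm at most 1. Take $k=K\lceil\kappa^2\rceil+\lceil C_0\log T\rceil$ and $\varepsilon=\sqrt{(N+U/\rho)/T}$. We may assume $\varepsilon\le1$.

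Run each level for a single epoch with $\delta=H$ and with no probes, audits or scans. The profiles are reads of the listed key-terms. The level plays arbitrarily until these are complete, which takes $O(k^3U/(\rho H^2))$ rounds.

Every arm now has a vector $c$ as in Lemma 1. The proof of that lemma bounds every stored error by $k^3H$, so no round is dangerous. Hence $P_H=O(k^3(N+U/\rho)/H^2)$, and (3) gives $R(T)=O(k^7\varepsilon T)$. ∎

## References

1. X. Zhang, H. Xie, H. Li and J. C. S. Lui. Conversational contextual bandit: algorithm and application. WWW, 2020.
2. H. Wang, Q. Wu and H. Wang. Learning hidden features for contextual bandits. CIKM, 2016.
3. Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
4. Z. Wang, X. Liu, S. Li and J. C. S. Lui. Efficient explorative key-term selection strategies for conversational contextual bandits. arXiv:2303.00315.
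5. M. Liu et al. Leveraging the power of conversations: optimal key term selection in conversational contextual bandits. arXiv:2505.21393.
6. Y. Zou, Q. Zeng and J. Zuo. Conversational generalized linear bandits with hybrid feedback. arXiv:2610.35262.
7. T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
8. Y. Jedra, W. Réveillard, S. Stojanovic and A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. ICML, 2024.
9. C.-W. Lee et al. Context-lumpable stochastic bandits. NeurIPS, 2023.
10. S. Pal, A. S. Suggala, K. Shanmugam and P. Jain. Blocked collaborative bandits: online collaborative filtering with per-item budget constraints. arXiv:2311.03376.
11. P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
12. B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
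13. A. Krishnamurthy and A. Singh. Low-rank matrix and tensor completion via adaptive sampling. NeurIPS, 2013.
14. L. Birgé. An alternative point of view on Lepski's method. In *State of the Art in Probability and Statistics*, IMS, 2001.
15. N. Alon, A. Moitra and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. STOC, 2012.
16. E. Nelson. The free Markoff field. Journal of Functional Analysis, 1973.
17. A. Goel, M. Kapralov and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. SODA, 2012.
18. Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.
19. T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
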